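# On the number of rounds of knapsack and disjunctive cuts for a multi-item production planning model with setup times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Nemhauser, and Savelsbergh used 0–1 continuous knapsack relaxations to derive valid inequalities for a single-period production planning model. We study the limits of this approach. In each round we add all cuts from all disjunctions with $k$ terms on the setup variables; for $k=2$, this is equivalent to using every continuous knapsack relaxation. We construct instances with $P$ items, nonnegative costs, and coefficients of $O(P\log P)$ bits on which $r$ rounds close at most a fraction $86kr^2/P$ of the integrality gap. The proof uses the chromatic number of Kneser hypergraphs. Conversely, for every $\gamma<1$ there is a constant $k$ for which $O(\sqrt P)$ rounds always close a fraction $\gamma$ of the gap. For one round and nonnegative costs, we show that the worst-case relative error is $(1+o(1))/k$ as $k$ grows.

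**Key words.** mixed integer programming – production planning – disjunctive cuts – continuous knapsack – Kneser hypergraphs

## 1. Introduction

Many cutting planes for mixed integer programs are found by aggregating constraints into a 0–1 continuous knapsack set (CKP), which has one row and one continuous variable, and applying known inequalities for that set (Marchand and Wolsey [1999]). It is natural to ask what this method would achieve if every valid inequality for CKP were available, and if the cuts could be used in later aggregations.

We study this question for the model PI of Miller, Nemhauser, and Savelsbergh [2003], a single-period relaxation of capacitated lot-sizing with setup times:

$$\min\ F(x,y,s)=\sum_{i=1}^P (p_ix_i+q_iy_i+h_is_i) \tag{1}$$

subject to

$$x_i+s_i\ge d_i,\quad i=1,\dots,P, \tag{2}$$

$$\sum_{i=1}^P(x_i+t_iy_i)\le c, \tag{3}$$

$$x_i\le (c-t_i)y_i,\quad i=1,\dots,P, \tag{4}$$

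$$x,s\ge0,\qquad y\in\{0,1\}^P. \tag{5}$$

Here $x_i$, $y_i$, and $s_i$ are the production, setup, and entering inventory of item $i$. We assume throughout that $d_i>0$, $0\le t_i\le c$, and $h_i\ge0$; the last condition is needed for a finite optimum. Our initial LP relaxation includes the $(l,S)$ inequalities

$$s_i+d_iy_i\ge d_i,\quad i=1,\dots,P. \tag{6}$$

Miller et al. introduced cover and reverse cover inequalities for PI and extended them through CKP. They ended by asking what further inequalities could be obtained, from CKP or otherwise. We consider a hierarchy that contains all of their valid inequalities, all CKP cuts, and all split cuts. One round adds every cut implied by a disjunction on $y$ with $k$ terms, with no limit on the complexity of a term.

Disjunctive cuts go back to Balas [1979], and Jörg [2007] classified them by their number of terms. Bodur et al. [2018] studied the closure under all knapsack relaxations of packing and covering programs. Basu et al. [2011] and Averkov, Basu, and Paat [2018] showed that one round with few terms can approximate a corner polyhedron arbitrarily badly.

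For repeated rounds, linear rank bounds are known for specially constructed systems with many constraints (Cornuéjols and Li [2002], Dash and Dubey [2021]). Dey [2011] gave a logarithmic lower bound on the split rank of mixing inequalities. Bodur et al. [2019] gave bounds for multi-term cuts that are logarithmic in the integrality ratio. For a single knapsack constraint, there are lower bounds for the Sherali–Adams hierarchy (Karlin, Mathieu, and Nguyen [2011]) and for Chvátal–Gomory cuts (Faenza et al. [2018]). These last bounds do not carry over to our hierarchy, which solves every pure knapsack problem in one round. We know of no earlier polynomial lower bound for cuts of this strength on a model whose items are linked by only one constraint.

The paper is organized as follows. In Section 2, we define the hierarchy and relate it to CKP. In Section 3, we show that $\Omega(\sqrt{P/k})$ rounds can be needed to close any fixed fraction of the gap, even with nonnegative costs. The bound also holds for the single-node fixed charge model of Padberg, Van Roy, and Wolsey [1985]. In Section 4, we prove a matching bound of $O(\sqrt P)$ rounds when $k$ is a sufficiently large constant, depending on the fraction. In Section 5, we determine the asymptotic worst-case relative error of one round for nonnegative costs. Our positive results concern the strength of the closures; they do not provide efficient separation algorithms.

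## 2. Basic results

### 2.1. Disjunctive closures and CKP relaxations

Since $h\ge0$, we may add the bounds $s_i\le d_i$, which make all our sets compact. Let $X$ be the set of points $\xi=(x,y,s)$ that satisfy these bounds and (2)–(6), and let $R$ be its LP relaxation.

**Definition 1.** Let $K$ be a compact convex set with $X\subseteq K\subseteq R$. For $V\subseteq\{0,1\}^P$, let $K[V]=\{\xi\in K: y\in\operatorname{conv}(V)\}$. The **$k$-term closure** of $K$ is

$$T_k(K)=\bigcap\ \operatorname{conv}\big(K[V_1]\cup\dots\cup K[V_k]\big),$$

where the intersection is over all partitions of $\{0,1\}^P$ into $k$ parts, some of which may be empty.

Put $R_k^0=R$ and $R_k^r=T_k(R_k^{r-1})$. Each of these sets contains $X$. Let $z_{LP}$, $z_k^r$, and $z^*$ be the minima of $F$ over $R$, $R_k^r$, and $X$.

**Definition 2.** If $z^*>z_{LP}$, the **fraction of the gap closed** by $r$ rounds is $(z_k^r-z_{LP})/(z^*-z_{LP})$.

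The closure $T_k$ implies every cut obtained from a branching tree on $y$ with $k$ leaves, or from a lattice-free polyhedron in $y$-space with $k$ facets. In particular, $T_2$ implies all split cuts, and $R_2^P=\operatorname{conv}(X)$ by sequential convexification (Balas [1979]).

A *CKP relaxation* of $K$ consists of an affine function $\sigma(\xi)$ that is nonnegative on $K$ and an inequality $ay\le b+\sigma(\xi)$ that is valid for $K$. The coefficients may be real and of either sign. A *CKP cut* is obtained by substituting $\sigma(\xi)$ into a valid inequality for

$$Y=\{(y,\sigma)\in\{0,1\}^P\times\mathbb R_+ : ay\le b+\sigma\}.$$

The next result is an analogue of the equivalence between split cuts and mixed integer rounding cuts (Nemhauser and Wolsey [1990]).

**Proposition 1.** *A point of $K$ satisfies all CKP cuts for $K$ if and only if it lies in $T_2(K)$.*

*Proof.* Given a CKP relaxation, let $V_1=\{v\in\{0,1\}^P:av\le b\}$, and let $V_2$ be its complement. If $\xi\in K[V_1]$, then $(y,0)\in\operatorname{conv}(Y)$. If $\xi\in K[V_2]$, then $(y,ay-b)\in\operatorname{conv}(Y)$. In both cases $(y,\sigma(\xi))\in\operatorname{conv}(Y)$. Thus all CKP cuts are valid for $T_2(K)$.

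Conversely, let $\bar\xi\in K\setminus T_2(K)$. There are a partition $(V_1,V_2)$ and an affine function $g$ such that $g(\bar\xi)<0$ and $g>0$ on $K[V_1]\cup K[V_2]$. The closed convex set

$$E=\{(y,\tau):\tau\ge g(x,y,s)\text{ for some }(x,y,s)\in K\}$$

is disjoint from the compact set $\operatorname{conv}(V_j)\times\{0\}$. Hence there are $\alpha$, $\beta$, and $\gamma\ge0$ with $\alpha y+\gamma\tau\ge\beta+1$ on $E$ and $\alpha y\le\beta$ on $V_j$. Since $\tau$ is bounded below on $E$, we can increase $\gamma$ slightly and retain $\alpha y+\gamma\tau\ge\beta$. Then $\ell_j(y)=(\beta-\alpha y)/\gamma$ satisfies $g\ge\ell_j$ on $K$ and $\ell_j\ge0$ on $V_j$.

Now $\sigma=g-\ell_1$ and $\ell_2-\ell_1\le\sigma$ define a CKP relaxation. On $Y$ we have $\sigma+\ell_1\ge\max\{\ell_1,\ell_2\}\ge0$. Therefore $g\ge0$ is a CKP cut, and $\bar\xi$ violates it. $\square$

### 2.2. Lagrangian bounds

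For fixed $x_i$ and $y_i$, the cheapest inventory level is $s_i=d_i-\min\{x_i,d_iy_i\}$. The cost of item $i$ is then a convex function of $x_i$ with two linear pieces, which we call *segments*:

- the first has length $\min\{d_i,c-t_i\}\,y_i$ and saves cost at rate $h_i-p_i$;
- the second has length $(c-t_i-d_i)^+y_i$ and saves cost at rate $-p_i$.

We discard the segments whose rates are not positive. For a remaining segment $j$, let $\rho_j$ be its rate and $u_jy_{(j)}$ its length, where $y_{(j)}$ is the setup variable of its item. Dualizing (3) with multiplier $\theta\ge0$ and minimizing over $x$ and $s$ gives the affine function

$$f_\theta(y)=\sum_i(h_id_i+q_iy_i)+\theta\Big(\sum_it_iy_i-c\Big)-\sum_j(\rho_j-\theta)^+u_jy_{(j)}. \tag{7}$$

**Lemma 2.** *There are numbers $\Theta>\theta^*\ge0$, with $\Theta$ larger than every rate, such that*

1. *$F(\xi)\ge f_\theta(y)$ for all $\xi\in R$ and $\theta\ge0$;*
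2. *$f_{\theta^*}(y)\ge z_{LP}$ for all $y\in[0,1]^P$;*
3. *$\max_{0\le\theta\le\Theta}f_\theta(v)\ge z^*$ for all $v\in\{0,1\}^P$.*

*Proof.* The first two statements are weak and strong LP duality. If $\sum_it_iv_i\le c$, the third follows from strong duality with $y$ fixed to $v$. Otherwise $f_\theta(v)\to\infty$ as $\theta\to\infty$. There are finitely many $v$, so one $\Theta$ serves for all. $\square$

**Proposition 3.** *If the positive rates take at most $m$ distinct values, then $z^1_{m+2}=z^*$.*

*Proof.* The maximum in Lemma 2(3) is attained at $0$, at $\Theta$, or at a rate. Partition the points $v$ according to a maximizer among these $m+2$ numbers. On the convex hull of the part belonging to $\theta$ we have $f_\theta\ge z^*$. Now apply Lemma 2(1). $\square$

Each cover or reverse cover inequality of Miller et al., lifted or not, has at most two distinct positive rates when it is read as an objective function. Therefore every valid member of these families holds on $R_4^1$. The qualification "valid" is needed, because their Proposition 24 fails as printed.

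*Example 1.* For $c=16$, $t=(2,2,1,3)$, and $d=(5,4,5,10)$, their inequality (69) is

$$s_2+s_3+s_4\ge13-y_2-2y_3-4y_4+\tfrac6{13}(x_1-y_1).$$

The feasible point $y=(1,1,1,0)$, $x=(2,4,5,0)$, $s=(3,0,0,10)$ violates it by $6/13$.

We will also need to estimate the loss from using a multiplier that is not optimal. Fix a *center* $\theta_0\in[0,\Theta]$. The *upper side* consists of the interval $[\theta_0,\Theta]$ and the segments with $\rho_j\ge\theta_0$. The *lower side* consists of $[0,\theta_0]$ and the other segments.

On either side, number the segments $1,\dots,\nu$ in nondecreasing order of $\lambda_j=|\rho_j-\theta_0|$. Put $\theta_j=\rho_j$ for $1\le j\le\nu$, and let $\theta_{\nu+1}$ be the far end of the interval. Define

$$\mu_j(v)=\sum_{i=1}^j\lambda_iu_iv_{(i)},\qquad j=0,\dots,\nu.$$

**Lemma 4.** *For each side and each $v\in\{0,1\}^P$, there is an index $e\in\{0,\dots,\nu+1\}$ such that $\theta_e$ maximizes $f_\theta(v)$ on that side, and*

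$$f_{\theta_j}(v)\ge f_{\theta_0}(v)+\mu_j(v)\quad\text{if } j<e, \tag{8}$$

$$f_{\theta_j}(v)\ge f_{\theta_e}(v)-\big(\mu_e(v)-\mu_j(v)\big)\quad\text{if } j<e\le\nu. \tag{9}$$

*Proof.* By (7), the value of $f_\theta(v)$ at distance $\lambda$ from the center is

$$f_{\theta_0}(v)+\lambda\Delta-\sum_{i=1}^{\nu}(\lambda-\lambda_i)^+u_iv_{(i)},$$

where $\Delta$ does not depend on $\lambda$. Put $\lambda_0=0$ and $S_j=\Delta-\sum_{i\le j}u_iv_{(i)}$. The slope between $\theta_j$ and $\theta_{j+1}$, moving away from the center, is $S_j$. Moreover,

$$f_{\theta_j}(v)=f_{\theta_0}(v)+\mu_j(v)+\lambda_jS_j,\qquad j=0,\dots,\nu.$$

Let $e$ be the first index with $S_e\le0$, or $\nu+1$ if there is none. Then $\theta_e$ is a maximizer and (8) holds. If $e\le\nu$, then $f_{\theta_e}(v)\le f_{\theta_0}(v)+\mu_e(v)$, which together with (8) gives (9). $\square$

## 3. A lower bound on the number of rounds

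In this section we prove our main result.

**Proposition 5.** *For every even $P\ge6$, there is an instance of PI with $p=q=0$, $h>0$, and $z^*>z_{LP}$ such that, for all $k\ge2$ and $r\ge1$,*

$$\frac{z_k^r-z_{LP}}{z^*-z_{LP}}\le\frac{86\,k\,r^2}{P}. \tag{10}$$

*Its coefficients are rational numbers with $O(P\log P)$ bits.*

### 3.1. The instance

Let $P=2n$, $\varepsilon=1/n$, and $c=n$. For $i=1,\dots,P$, put

$$d_i=\varepsilon^{2i},\qquad t_i=1-\varepsilon d_i,\qquad h_i=1/d_i,\qquad p_i=q_i=0. \tag{11}$$

Then $\sum_id_i<1$, $t_i+d_i=1+(1-\varepsilon)d_i$, and

$$(1-\varepsilon)\sum_{i>j}d_i\le\varepsilon^2d_j. \tag{12}$$

To motivate these data, observe that any $n$ items overload the machine slightly. The cheapest remedy is to cancel almost all production of the item with the smallest index, at a cost close to $1$. In a fractional solution, that item may have a small setup variable and still absorb the entire overload. To close the gap, the cuts must therefore account for which item is set up first.

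For $0\le\varphi\le w\le\mathbf 1$ in $\mathbb R^n$, define the point $A(w,\varphi)$ by $s=d-x$ and

$$y_i=w_i,\quad x_i=d_i(w_i-\varphi_i),\quad y_{n+i}=1-w_i,\quad x_{n+i}=d_{n+i}(1-w_i),\qquad i=1,\dots,n.$$

The map $A$ is affine, and $F(A(w,\varphi))=n+\sum_i\varphi_i$.

**Lemma 6.** *We have $z_{LP}\ge n-\varepsilon$ and $z^*\ge n+1-\varepsilon$. Moreover, $A(w,\varphi)\in R$ if $\varphi_j=w_j\ge\varepsilon$ for the first index $j$ with $w_j>0$.*

*Proof.* Constraint (3) gives $\sum_iy_i\le n+\varepsilon$, and (6) gives $F\ge\sum_i(1-y_i)$. This proves the first bound.

An integer solution has at most $n$ setups, and it costs at least $n+1$ if it has fewer. Suppose it sets up a set $S$ of $n$ items, and let $j=\min S$. By (2) and (3),

$$\sum_{i\in S}s_i\ge\sum_{i\in S}(t_i+d_i)-n\ge(1-\varepsilon)d_j.$$

Since $h_i\ge1/d_j$ on $S$, these items cost at least $1-\varepsilon$. The other items cost $n$.

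For the last statement, only (3) needs checking. By (12), its left side minus $n$ is at most $(1-\varepsilon)d_jw_j+\varepsilon^2d_j-d_jw_j$, which is nonpositive. $\square$

Taking $w=\varphi=(\varepsilon,0,\dots,0)$ shows that $z_{LP}\le n+\varepsilon<z^*$.

### 3.2. Points that survive many rounds

As in Chvátal, Cook, and Hartmann [1989], we show that a point survives a round by decomposing it into points that survive the previous round. We regard a disjunction as a coloring and use the following theorem.

**Proposition 7.** (Alon, Frankl, and Lovász [1986]) *Let $k,g,\ell$ be positive integers. If $|W|\ge g\ell+(k-1)(g-1)$, then every coloring of the $\ell$-subsets of $W$ with $k$ colors contains $g$ pairwise disjoint sets of one color.*

Suppose that all subsets of $W$ are colored and that $|W|\ge kg$. Choosing $\ell$ as large as possible, we obtain $g$ pairwise disjoint nonempty sets of one color that cover all but at most $k(g-1)$ elements of $W$. Thus every disjunction has a term whose convex hull contains a nearly uniform vector.

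We cannot control the first element of the union of these sets. We will therefore average many such families with different first elements, so that the cost of canceled production is spread out.

Fix an integer $M$ with $1\le M\le n$, and put $b=kM$. For a nonempty $U\subseteq\{1,\dots,n\}$ and $1\le m\le M$, let $B(U,m)$ be the box of vectors $\varphi$ such that

- $0\le\varphi\le\mathbf 1_U/m$;
- $\varphi_{\min U}=1/m$;
- $\varphi_i\ge1/(bm)$ for each $i\in U$ that is not among the $2b$ smallest elements of $U$.

**Lemma 8.** *If $0\le r<m\le M$, $|U|>4br$, and $\varphi\in B(U,m)$, then $A(\mathbf 1_U/m,\varphi)\in R_k^r$.*

*Proof.* We use induction on $r$. The case $r=0$ follows from Lemma 6, since $1/m\ge\varepsilon$.

Let $r\ge1$, and fix a partition of $\{0,1\}^P$ into $k$ parts. Color each $S\subseteq\{1,\dots,n\}$ by the part that contains $(\mathbf 1_S,\mathbf 1-\mathbf 1_S)$.

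Let $W_1$ be $U$ without its $2b$ smallest elements. For $a=1,\dots,b$, choose $m-1$ pairwise disjoint nonempty subsets of $W_a$, all of one color, whose union $U_a$ omits fewer than $b$ elements of $W_a$. Then put

$$j_a=\min U_a,\qquad W_{a+1}=W_a\setminus\{j_a\}.$$

Proposition 7 permits each choice, because $|W_a|>b\ge k(m-1)$.

The indices $j_a$ are distinct, and $|W_1\setminus U_a|<2b$. Consequently, each $j_a$ is among the $2b$ smallest elements of $W_1$, and $|U_a|>4b(r-1)$.

For each $a$ we use two kinds of points.

1. The points $A(\mathbf 1_{U_a}/(m-1),\varphi')$ with $\varphi'\in B(U_a,m-1)$. They lie in $R_k^{r-1}$ by induction. Their setup vector is the average of $m-1$ vectors from one part.
2. The points $A(\mathbf 1_{U\setminus U_a},\varphi'')$ with $\varphi''$ in the box $B_a'=\{\varphi'':0\le\varphi''\le\mathbf 1_{U\setminus U_a},\ \varphi''_{\min U}=1\}$. They lie in $X$ by Lemma 6, since $\min U\notin U_a$.

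Every point of either kind lies in $R_k^{r-1}[V]$ for some part $V$. For each $a$, take one point of the first kind with weight $(m-1)/(bm)$ and one of the second kind with weight $1/(bm)$. The resulting convex combination is $A(\mathbf 1_U/m,\varphi)$, where $\varphi$ can be any element of the box

$$\frac1{bm}\sum_{a=1}^b\big[(m-1)B(U_a,m-1)+B_a'\big]. \tag{13}$$

It remains to show that this box contains $B(U,m)$. Its upper corner is $\mathbf 1_U/m$. Its lower corner has the following coordinates.

- At $\min U$, the coordinate is $1/m$.
- At the other elements of $U\setminus W_1$, and outside $U$, it is $0$.
- At $j_a$, it is $1/(bm)$. Indeed, if $j_a\in U_{a'}$, then $j_a$ is among the $2b$ smallest elements of $U_{a'}$, and it is the smallest only if $a'=a$.
- At any other element of $W_1$, each of the $b$ summands contributes at most $1/(b^2m)$, for a total of at most $1/(bm)$.

Thus (13) contains $B(U,m)$. Since the partition was arbitrary, the lemma follows. $\square$

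*Proof of Proposition 5.* If $n\le43kr^2$, the right side of (10) is at least $1$. Otherwise, let $M=\lfloor(n-1)/(4kr)\rfloor$. Then $M>r$ and

$$4krM<n\le4kr(M+1)\le6krM.$$

Apply Lemma 8 with $U=\{1,\dots,n\}$, $m=M$, and $\varphi$ the lower corner of $B(U,M)$. This gives

$$z_k^r-n\le\frac1M+\frac n{kM^2}\le\frac{7r}M\le\frac{42kr^2}n.$$

The left side of (10) does not decrease when $z_{LP}$ is replaced by its lower bound $n-\varepsilon$. The denominator is then at least $1$, so the fraction is at most $42kr^2/n+\varepsilon\le86kr^2/P$. $\square$

### 3.3. Zero setup times

The obstruction persists when the setup times are moved into the demands.

**Proposition 9.** *For every even $P\ge6$, the bound (10) holds for an instance of PI with $t=0$, $p=0$, and $q,h>0$. It also holds for the single-node fixed charge set obtained from that instance by imposing equality in (2).*

*Proof.* With the data (11), use demands $d_i'=t_i+d_i$ and zero setup times. Keep $c$ and $h$, and put $q_i=h_id_i'-1>0$. Modify $A$ by setting $x_i'=x_i+t_iy_i$ and $s'=d'-x'$. The modified map is affine and uses the same capacity. Hence the last statement of Lemma 6 and the proof of Lemma 8 are unchanged. All points used satisfy (2) at equality.

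Let $C=\sum_ih_id_i'$. For a point of the new LP relaxation, put $\sigma_i=s_i'-d_i'(1-y_i)\ge0$. Then

$$F=C-\sum_iy_i+\sum_ih_i\sigma_i,\qquad \sum_i\sigma_i\ge\sum_iy_i-n.$$

Since $h_i\ge2$, we have $F\ge C-n+|\sum_iy_i-n|$. An integer solution with exactly $n$ setups costs at least $C-n+1-\varepsilon$, as in Lemma 6. Finally, the modified point $A(w,\varphi)$ costs $C-n+\sum_i\varphi_i$. All bounds used for Proposition 5 therefore hold after a shift by $C-2n$. $\square$

## 4. An upper bound on the number of rounds

We now show that the order $\sqrt P$ is correct when $k$ is a sufficiently large constant. In this section $p$ and $q$ may have either sign.

**Proposition 10.** *There is an absolute constant $C$ with the following property. If $L\ge4$ is an integer, $k\ge6L+2$, and $r\ge CL^9\sqrt P$, then every instance of PI satisfies*

$$z_k^r-z_{LP}\ge(1-3/L)(z^*-z_{LP}).$$

We may assume that $z^*>z_{LP}$. We scale and shift $F$, and with it the functions $f_\theta$, so that $z_{LP}=0$ and $z^*=1$.

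The proof decomposes a point of $R_k^r$ repeatedly and follows a random component. If certain partial sums of the setup variables are concentrated in a decomposition, a few Lagrangian bounds certify a cost close to $1$. We will show that concentration can fail only $O(\sqrt P)$ times in expectation, for fixed $L$.

### 4.1. The main disjunction

Use the center $\theta_0=\theta^*$. On each side, put $\kappa_j=\min\{1,\lambda_ju_j\}$ for $1\le j\le\nu$. For the last index, put $\kappa_{\nu+1}=1$ and $y_{(\nu+1)}\equiv1$. Define

$$N_j(y)=\sum_{i=1}^j\kappa_iy_{(i)},\qquad j=0,\dots,\nu+1.$$

Given $y\in[0,1]^P$, let $j_a$ be the least index with $N_{j_a}(y)\ge a/L$, for $a=0,\dots,L$. Thus $j_0=0$ and $N_{j_L}(y)<2$. We call the indices $j_a$ and $j_a-1$, for $a\ge1$, *checkpoints*. The two sides together have at most $4L$ checkpoints.

Let $\delta=1/(16L^2)$. The *main disjunction* at $y$ assigns each $v\in\{0,1\}^P$ to the first applicable part in the following list:

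- a *low* part for each checkpoint $j$, with the condition $N_j(v)<N_j(y)-\delta$;
- a *final* part for each multiplier $\theta=\theta_{j_a}$ of either side, with the condition $f_\theta(v)\ge1-2/L$;
- one part for all remaining points.

There are at most $4L+(2L+1)+1\le k$ parts.

**Lemma 11.** *If $v$ is a random 0–1 vector with mean $y$, then*

$$\Pr(v\text{ is in a final part})+\frac2\delta\Pr(v\text{ is in a low part})\ge\frac12.$$

*Proof.* Let $D(v)$ be the sum of $|N_j(v)-N_j(y)|$ over all checkpoints. We first show that a point with $D(v)\le1/L$ satisfies the condition of some final part.

By Lemma 2(3), on one of the sides the index $e$ of Lemma 4 satisfies $f_{\theta_e}(v)\ge1$. If $e$ is one of the $j_a$, we are done. If $e>j_L$, then (8) and Lemma 2(2) give

$$f_{\theta_{j_L}}(v)\ge\mu_{j_L}(v)\ge N_{j_L}(v)\ge1-1/L.$$

Otherwise $j_a<e<j_{a+1}$ for some $a$, and

$$N_e(v)-N_{j_a}(v)\le N_{j_{a+1}-1}(v)-N_{j_a}(v)\le 1/L+D(v)\le2/L.$$

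As $2/L<1$, none of the contributing $\kappa_i$ has been truncated. The left side therefore equals $\mu_e(v)-\mu_{j_a}(v)$, and (9) gives $f_{\theta_{j_a}}(v)\ge1-2/L$.

Now let $\pi$ be the probability of a low part. At each checkpoint,

$$\mathbb E\,|N_j(v)-N_j(y)|=2\,\mathbb E\,(N_j(y)-N_j(v))^+\le2(\delta+2\pi).$$

By Markov's inequality, $\Pr(D(v)>1/L)\le8L^2(\delta+2\pi)=\frac12+\pi/\delta$. The probability of a final part is thus at least $\frac12-\pi/\delta-\pi$. $\square$

### 4.2. A random sequence of decompositions

Start at any $\xi\in R_k^r$. If the current point lies in $R_k^{r'}$ with $r'\ge1$, choose a partition by the rules below. Write the point as a convex combination of at most one point from each set $R_k^{r'-1}[V_j]$. Move to one of these points, with probability equal to its weight. Stop upon moving into a final part, or after $r$ steps.

The successive points form a martingale. In particular, a setup variable that reaches $0$ or $1$ keeps that value. Call a variable *fractional* if it lies strictly between $0$ and $1$, and call a segment fractional if its variable is. Put $\omega=\lceil\sqrt P\,\rceil$.

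**Rule 1.** If at least $\omega$ fractional variables have value at most $1/(2\omega)$, choose $\omega$ of them. Partition according to whether all of them are zero.

If Rule 1 does not apply, compute $j_L$ on each side. The *reach* of a side is the largest value of $j_L$ computed for it so far, including the present one, and is initially $0$. Let $G$ be the sum of $\kappa_i$ over the indices $i$ up to the reach that have $y_{(i)}=1$. The side is *open* if $G<1$ and *closed* otherwise.

**Rule 2.** If Rule 1 does not apply and an open side has a fractional segment $i\le j_L$ with $\kappa_iy_{(i)}\ge1/\omega$, partition according to the value of that segment's variable.

**Rule 3.** Otherwise, use the main disjunction.

**Lemma 12.** *The expected number of steps is at most $1800\,\omega/\delta^4$.*

*Proof.* See Appendix A.

*Proof of Proposition 10.* Since $\omega\le2\sqrt P$ and $\delta^{-4}=16^4L^8$, we can choose $C$ so that $r\ge1800L\omega/\delta^4$. By Lemma 12 and Markov's inequality, the sequence ends in a final part with probability at least $1-1/L$.

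In that event, its last point costs at least $1-2/L$ by Lemma 2(1). In every event the last point lies in $R$, and so has nonnegative cost. As the cost is a martingale,

$$F(\xi)\ge(1-1/L)(1-2/L)\ge1-3/L.\qquad\square$$

Combining Propositions 5 and 10, we obtain

**Corollary 13.** *Fix $\gamma\in(0,1)$ and an integer $k\ge6\lceil3/(1-\gamma)\rceil+2$. The least number of rounds of $k$-term cuts that closes a fraction $\gamma$ of the gap on every instance of PI with at most $P$ items is $\Theta(\sqrt P)$. The same holds if only nonnegative costs are allowed.*

## 5. The relative error of one round

The gap in the instance of Section 3.1 is about $2/P$ of the optimal value. When costs are nonnegative, it is also natural to measure the error relative to $z^*$. Bienstock and McClosky [2012] used disjunctions to obtain guarantees of this kind, with formulations of polynomial size, for knapsack and simple fixed charge sets. Here we count only the number of terms.

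**Proposition 14.** *If $p,q,h\ge0$, then $z_k^1\ge(1-1/k)z^*$.*

*Proof.* Use the center $\theta_0=0$, so that every segment is on the upper side. Each item has at most one segment $j$, and $\rho_ju_j$ is at most the value $h_id_i$ of that item. Hence $f_0(v)\ge\sum_j\rho_ju_j(1-v_{(j)})$, and

$$f_0(v)+\mu_j(v)\ge\mu_j(\mathbf 1),\qquad j=0,\dots,\nu. \tag{14}$$

For $a=0,\dots,k-1$, let $j_a$ be the least $j\le\nu$ with $\mu_j(\mathbf 1)\ge az^*/k$, or $\nu+1$ if there is none. Given $v\in\{0,1\}^P$, take $e$ from Lemma 4, so that $f_{\theta_e}(v)\ge z^*$. We claim that $f_{\theta_{j_a}}(v)\ge(1-1/k)z^*$ for some $a$.

This is immediate if $e$ is one of the $j_a$. If $e>j_{k-1}$, it follows from (8) and (14). If $j_a<e<j_{a+1}$, it follows from (9), since

$$\mu_e(v)-\mu_{j_a}(v)\le\mu_e(\mathbf 1)-\mu_{j_a}(\mathbf 1)\le z^*/k.$$

Partition the points $v$ according to such an $a$, and apply Lemma 2(1). $\square$

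This proof uses a single disjunction. Using all of them gives asymptotically nothing more in the worst case.

**Proposition 15.** *Let $k,m\ge2$, $n=k+m$, and $0<\varepsilon<1/n$. There is an instance with $n+1$ items, $p=q=0$, and $h>0$ for which*

$$z^*\ge n-\varepsilon,\qquad z_k^1\le n-1+1/m+n\varepsilon.$$

*Proof.* Define items $1,\dots,n$ by (11), with the present $\varepsilon$. Put

$$d_{n+1}=\varepsilon^{2n+2},\qquad t_{n+1}=k-d_{n+1},\qquad h_{n+1}=k/d_{n+1},\qquad c=k+1.$$

Give the last item weight $k$ and each other item weight $1$. An item that is not set up costs its weight, and the items that are set up have total weight at most $k+1$. If this total is at most $k$, the cost is at least $n$. If it equals $k+1$, some item among $1,\dots,n$ is set up, and the argument of Lemma 6 gives a cost of at least $(n-1)+(1-\varepsilon)$. Thus $z^*\ge n-\varepsilon$.

Consider the following points, each with $s=d-x$.

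- For $j\le n$, the point $\xi_j$ sets up items $j$ and $n+1$ and produces their demands. It costs $n-1$ and violates only (3), by $(1-\varepsilon)d_j$.
- The point $\xi_j'$ is the same, except that $x_j=0$. It lies in $X$, costs $n$, and has slack $\varepsilon d_j$ in (3).
- For a $k$-subset $H$ of $\{2,\dots,n\}$, the point $\xi_H$ sets up $H\cup\{1\}$ and produces the demands of $H$ only. It lies in $X$ by (12) and costs $n$.

The convex combination

$$\bar\xi=\frac{1-n\varepsilon}{m}\Big(\xi_H+\sum_{j\in\{2,\dots,n\}\setminus H}\xi_j\Big)+\varepsilon\sum_{j=1}^n\xi_j' \tag{15}$$

does not depend on $H$, and it costs at most $n-1+1/m+n\varepsilon$. We show that $\bar\xi\in R_k^1$.

Given a partition, color each $j\in\{2,\dots,n\}$ by the part containing the setup vector of $\xi_j$. Choose $H$ to contain the least index of every color that occurs. For a color with least index $j$, group the term $\varepsilon\xi_j'$ in (15) with the terms $\xi_i$ of that color. All of these have $i>j$.

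By (12), the weighted slack $\varepsilon^2d_j$ covers their weighted violations of (3). After normalization, the group is therefore a point of $R[V]$ for the corresponding part $V$. All ungrouped points lie in $X$. Hence $\bar\xi\in R_k^1$. $\square$

As $\varepsilon\to0$, the resulting lower bound on $(z^*-z_k^1)/z^*$ tends to

$$\frac{1-1/m}{k+m}=\Big(k+m+1+\frac{k+1}{m-1}\Big)^{-1}.$$

Taking $m=1+\lceil\sqrt{k+1}\,\rceil$ gives

**Corollary 16.** *For $k\ge2$, over all instances with $p,q,h\ge0$ and $z^*>0$,*

$$\frac1{k+3+2\sqrt{k+1}}\le\sup\frac{z^*-z_k^1}{z^*}\le\frac1k.$$

*Example 2.* Let $k=2$, $m=3$, and $\varepsilon=10^{-3}$. The instance has six items, $z^*\ge4.999$, and $z_2^1<4.339$. By Proposition 1, all CKP cuts for $R$ together leave a relative error of more than 13%.

## 6. Conclusions and future directions

Further valid inequalities for CKP may well give useful new facets for PI. However, even a complete description of every CKP relaxation, applied repeatedly, can need $\Omega(\sqrt P)$ rounds to close a fixed fraction of the gap. The same is true for disjunctions with any fixed number of terms, and this order is optimal once the number of terms is large enough for the desired fraction.

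Three questions remain. First, our upper bound does not cover $k=2$, so for CKP cuts alone we know only that the worst-case number of rounds lies between $\Omega(\sqrt P)$ and $P$. Second, our instances use demands and holding costs of very different magnitudes, and we do not know the answer for polynomially bounded integer data. Third, Proposition 7 uses nothing about a disjunction except its number of terms, so it may give similar bounds for other fixed charge and lot-sizing models.

## Appendix A: Proof of Lemma 12

We count the steps of each kind.

*Rule 1.* The chosen variables sum to at most $1/2$. On the convex hull of the part in which they are not all zero, they sum to at least $1$. With probability at least $1/2$, therefore, all $\omega$ of them become zero. Since a variable never becomes fractional again, the expected number of these steps is at most $2P/\omega\le2\omega$.

*Rule 2.* On each side, $G$ never decreases. A step of Rule 2 for that side makes $y_{(i)}$ equal to $1$ with probability $y_{(i)}$. It thus increases $\min\{G,2\}$ by at least $\kappa_iy_{(i)}\ge1/\omega$ in expectation. The expected number of these steps is at most $2\omega$ per side.

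*Rule 3.* We first bound the number of moves into low parts. Say that index $i$ *drops* in a step from $y$ to $y'$ if

$$N_i(y)\le2\quad\text{and}\quad N_i(y')\le N_i(y)-\delta/2.$$

The function $\psi(\tau)=((2-\tau)^+)^2$ is convex and differentiable, with values in $[0,4]$ for $\tau\ge0$. The quantity

$$\psi(\tau')-\psi(\tau)-\psi'(\tau)(\tau'-\tau)$$

is always nonnegative. For $\tau=N_i(y)$ and $\tau'=N_i(y')$, it is at least $\delta^2/4$ when $i$ drops. Its last term has conditional mean zero, because $N_i$ is a martingale. Summing over the steps shows that, conditional on any history,

$$\mathbb E(\text{number of later drops of }i)\le16/\delta^2. \tag{16}$$

Consider a move into the low part of a checkpoint $j$, so that $N_j(y')<N_j(y)-\delta$. Call $\kappa_iy_{(i)}$ the *mass* of segment $i$. Only fractional segments can lose mass, so the fractional segments up to $j$ have total mass greater than $\delta$.

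Let $I$ consist of the fractional segments $i\le j$ for which the fractional segments among $i+1,\dots,j$ have total mass at most $\delta/2$. Every $i\in I$ drops, because those later segments account for at most $\delta/2$ of the decrease in $N_j$. Moreover,

$$\sum_{i\in I}\kappa_iy_{(i)}>\delta/2. \tag{17}$$

Indeed, either $I$ contains all fractional segments up to $j$, or (17) is the reason that the fractional segment just before $I$ was excluded.

Suppose first that the side is open. Since Rule 2 did not apply, every mass in (17) is less than $1/\omega$. Thus at least $\delta\omega/2$ segments drop. There are at most $2P\le2\omega^2$ segments in all. By (16), the expected number of these moves is at most

$$2\omega^2\cdot\frac{16}{\delta^2}\cdot\frac2{\delta\omega}=\frac{64\,\omega}{\delta^3}.$$

For closed sides, we claim that the sum of $\kappa_i$ over the fractional segments up to the reach is always at most $6\omega$. Consider the step at which the reach last increased. Rule 1 did not apply, so fewer than $2\omega$ fractional segments had $y_{(i)}\le1/(2\omega)$. They contribute at most $2\omega$. The others contribute at most $2\omega N_{j_L}(y)<4\omega$. No segment becomes fractional later, and the claim follows.

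A closed side stays closed. Its reach no longer increases, because $N_j\ge G\ge1$ when $j$ is the reach. Let $Z$ be the set of fractional segments up to the reach at the time the side closes. Every later move into a low part of that side has $I\subseteq Z$, and (17) gives $\sum_{i\in I}\kappa_i>\delta/2$. Apply (16) from the closing time, with weights $\kappa_i$ for $i\in Z$. The expected number of these moves on that side is at most

$$6\omega\cdot\frac{16}{\delta^2}\cdot\frac2\delta=\frac{192\,\omega}{\delta^3}.$$

The expected number of moves into low parts is therefore at most $448\,\omega/\delta^3$ in all.

At a step of Rule 3, expand the setup vector of each component as a convex combination of points of its part. This gives a random 0–1 vector with mean $y$ whose part has the same distribution as the next move, so Lemma 11 applies. There is at most one move into a final part. Summing Lemma 11 over the steps, the expected number of steps of Rule 3 is at most

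$$2\Big(1+\frac2\delta\cdot\frac{448\,\omega}{\delta^3}\Big)=2+\frac{1792\,\omega}{\delta^4}.$$

Adding $6\omega$ for Rules 1 and 2 gives at most $1800\,\omega/\delta^4$. $\square$
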